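# Exact Limits of Memory-Resilient State-Feedback Control of LTI Systems with Long, Slowly Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-feedback control of an LTI system is considered when its state delay is known only up to an error $\delta$. The controller is linear, has any finite number of states and one adjustable delay line, and must work uniformly for all sufficiently long delays. For sufficiently slowly varying delays, a necessary and sufficient condition is given for such a controller to exist with a prescribed $\mathcal L_2$ gain. The condition is a frequency-dependent matrix inequality in a Youla parameter. For stabilization alone, it is the Riccati inequality of control over a channel that loses packets with probability $\sin^2\min(|\omega|\delta,\pi/2)$. A necessary and sufficient stabilizability condition is also given for constant delays. It follows that an arbitrarily slow drift removes at least half of the best tolerable error, and exactly half when the delay matrix has rank one. In an explicitly solved family, the fraction that remains is exponentially small in the dimension.

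## 1. Introduction

A controller for a system with a state delay can do better if it contains a copy of that delay. The copy is never exact. Briat, Sename and Lafay [1] therefore introduced *$\delta$-memory resilient* controllers, whose delay may differ from that of the plant by at most $\delta$. They gave sufficient LMI conditions for their design and computed a curve of guaranteed performance against $\delta$, running from exact-memory control to memoryless control. Since the conditions are only sufficient, the curve does not separate the cost of the error from the conservatism of the method.

Integral quadratic constraints [2, 3] have sharpened such conditions. Recent work gives convex synthesis with an exactly measured delay [4] or with a delay in a known interval [5]. These results are again sufficient only. Limits valid for all LTI controllers have been studied mainly for a constant input delay in an interval starting at zero [6, 7]. Time variation of a delay is known to be able to destabilize a given system [8], but this does not say how much of the loss a redesign can recover.

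This paper solves the problem of [1] exactly in one regime. The plant is a known LTI system, the controller may be dynamic, and one controller must serve all sufficiently long delays. There are three results.

1. For sufficiently slowly varying delays, Theorem 4.2 characterizes the achievable pairs of error bound and $\mathcal L_2$ gain. No structure is imposed on the system matrices. This is the main result.
2. For constant delays, Theorem 4.1 characterizes the error bounds under which stabilization is possible.
3. Proposition 4.1 compares the two. A drift, however slow, divides the optimal error bound by at least two, and by exactly two if the delay matrix has rank one.

Several ingredients are borrowed. Treating a long delay as a sequence of passes is familiar from repetitive processes [9] and large-delay spectral theory [10]. Conformal maps entered stability-margin problems in [11]. Frozen-time estimates are developed in [12], and Poolla and Tikku [13] proved that frequency-dependent scalings are exact for slowly varying *norm-bounded* perturbations. A delay error fills only an arc of the unit circle, so their necessity argument does not apply here. The Riccati inequality below and its single-input threshold are known from networked and quantized control [14–17], and the inequality has been used to obtain gain and phase margins [18]. The new point is that a drifting delay error is described by it exactly.

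Throughout, $\|\cdot\|$ is the $\mathcal L_2$ norm or an operator norm, $M^+$ is the pseudo-inverse and $\rho(M)$ is the spectral radius. The Mahler measure is $\mathcal M(M)=\prod_i\max(1,|\lambda_i(M)|)$. A complex pair $(M,N)$ is *Schur-stabilizable* if $\rho(M+NL)<1$ for some $L$. The stable, strictly proper, real-rational matrices form the set $\mathcal{RH}_0$. A bounded function of $\omega$ is identified with its Fourier multiplier, and is called *symmetric* if $\phi(-\omega)=\overline{\phi(\omega)}$. The delay operator is $(Z_hx)(t)=x(t-h(t))$. It satisfies $\|Z_h\|\le(1-\mu)^{-1/2}$ when $h$ is $\mu$-Lipschitz with $\mu<1$.

Section 2 states the problem and Section 3 analyzes loops with long delays. Section 4 contains the synthesis theorems and Section 5 the examples.

## 2. Definitions and Objectives

The plant is
$$
\begin{aligned}
\dot x(t)&=Ax(t)+A_hx(t-h(t))+Bu(t)+Ew(t),\\
z(t)&=Cx(t)+C_hx(t-h(t))+Du(t)+Fw(t),
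\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and constant real matrices. An estimate $d(t)$ of $h(t)$ is available. The controllers are
$$
\begin{bmatrix}u(t)\\ \dot\xi(t)\end{bmatrix}=K_0\chi(t)+K_h\chi(t-d(t)+\tau),\qquad \chi=\operatorname{col}(x,\xi).\tag{2}
$$
The dimension of $\xi$, the real gains $K_0,K_h$ and the offset $\tau\ge0$ are design variables. With no state $\xi$ and $\tau=0$, this is the law of [1] for an LTI plant.

With a test input $f$ added to all states, the closed loop is
$$
\begin{aligned}
\dot\chi&=\mathcal A\chi+\mathcal A_hZ_h\chi+\mathcal A_dZ_{d-\tau}\chi+\mathcal Ew+f,\\
z&=\mathcal C\chi+\mathcal C_hZ_h\chi+\mathcal C_dZ_{d-\tau}\chi+Fw,
\end{aligned}\tag{3}
$$
where $\mathcal A_h=\operatorname{diag}(A_h,0)$, $\mathcal C_h=[C_h\ \ 0]$ and $\mathcal E=\operatorname{col}(E,0)$. Gains refer to zero initial conditions.

Let $\mathscr D(\delta,\mu,d_0)$ be the set of pairs $(h,d)$ of bounded $\mu$-Lipschitz functions on $\mathbb R$ with $d\ge d_0$ and $|h-d|\le\delta$. There is no common upper bound on the delays.

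**Definition 2.1.** Let $\delta\ge0$ and $0\le\mu<1$. A controller (2) is *$(\delta,\mu)$-resilient* if there are $d_0\ge\tau+\delta$ and $\Gamma$ such that
$$\|\chi\|\le\Gamma\|f\|\qquad\text{for } w=0 \text{ and all }(h,d)\in\mathscr D(\delta,\mu,d_0).$$
It *has level $\gamma$* if in addition, for some $\gamma_0<\gamma$, the bound $\|z\|\le\gamma_0\|w\|$ holds for $f=0$ and all these pairs.

Resilience implies convergence to zero from every continuous initial function. Indeed, the initial function can be traded for a compactly supported $f$, and then $\chi,\dot\chi\in\mathcal L_2$.

**Problem 2.1.** Decide for which $(\delta,\gamma)$ there is a $(\delta,\mu)$-resilient controller of level $\gamma$ for some $\mu>0$. Determine also the radii
$$
\begin{aligned}
\delta_{\rm c}&=\sup\{\delta:\text{ a }(\delta,0)\text{-resilient controller exists}\},\\
\delta_{\rm v}&=\sup\{\delta:\text{ a }(\delta,\mu)\text{-resilient controller exists for some }\mu>0\},
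\end{aligned}
$$
with $\sup\emptyset=0$.

The answers involve the angle
$$\alpha_\delta(\omega)=\min(|\omega|\delta,\ \pi/2).$$

## 3. Analysis of Loops with Long Delays

### 3.1. The pass-to-pass model

A short signal injected into (3) returns as a train of well separated echoes. Between two echoes, even a very slow drift has time to change the error $h-d$ completely.

**Lemma 3.1.** *Let the controller be $(\delta,\mu)$-resilient. Then $\mathcal A$ is Hurwitz. Let $\omega\in\mathbb R$ and $\eta_0,\dots,\eta_{\bar k}\in[-\delta,\delta]$, all equal if $\mu=0$, and put $\theta_k=e^{-j\omega\eta_k}$. Then the recursion*
$$
\begin{aligned}
(j\omega I-\mathcal A)\chi_k&=(\theta_k\mathcal A_h+e^{j\omega\tau}\mathcal A_d)\chi_{k-1}+\mathcal Ew_k+f_k,\qquad \chi_{-1}=0,\\
z_k&=\mathcal C\chi_k+(\theta_k\mathcal C_h+e^{j\omega\tau}\mathcal C_d)\chi_{k-1}+Fw_k
\end{aligned}\tag{4}
$$
*has $\ell_2$ gain at most $\Gamma$ from $f$ to $\chi$ on $0\le k\le\bar k$. If the controller has level $\gamma$, the gain from $w$ to $z$ is at most $\gamma_0$.*

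*Proof.* For constant $h=d$ and $f$ supported in $t\ge0$, the loop obeys $\dot\chi=\mathcal A\chi+f$ up to time $d-\tau$. Letting $d\to\infty$ shows that this equation has finite gain. Hence $\mathcal A$ is Hurwitz.

Take compactly supported $f_k(\cdot),w_k(\cdot)\in\mathcal L_2$. Starting from $\chi_{-1}=0$, let $\chi_k(\cdot)$ be the solution of
$$\dot\chi_k(t)=\mathcal A\chi_k(t)+\mathcal A_h\chi_{k-1}(t-\eta_k)+\mathcal A_d\chi_{k-1}(t+\tau)+\mathcal Ew_k(t)+f_k(t)$$
that vanishes near $-\infty$, and define $z_k(\cdot)$ accordingly. These functions decay exponentially and do not depend on $d$.

Let $d$ be constant and large. Put $h=d+\eta_k$ on $|t-kd|\le d/3$, interpolate linearly in between, and extend by constants. The slope is at most $6\delta/d$, and is zero if the $\eta_k$ are equal. So the pair is admissible.

Apply $f=\sum_kf_k(\cdot-kd)$ and $w=\sum_kw_k(\cdot-kd)$. On $t\le(\bar k+\frac12)d$, the function $\sum_k\chi_k(\cdot-kd)$ solves (3) up to a residual. This residual consists of exponential tails outside the intervals $|t-kd|\le d/3$, so its norm tends to zero as $d\to\infty$.

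By causality and the bound $\Gamma$, the true state and output on this half-line differ by $o(1)$ in $\mathcal L_2$ from $\sum_k\chi_k(\cdot-kd)$ and $\sum_kz_k(\cdot-kd)$. The translates become orthogonal. The two gain bounds therefore hold for the maps $(f_k(\cdot))_k\mapsto(\chi_k(\cdot))_k$ and $(w_k(\cdot))_k\mapsto(z_k(\cdot))_k$. These maps are Fourier multipliers whose continuous symbols are given by (4). The bounds thus hold at every $\omega$. $\square$

In particular, $(A,B)$ must be stabilizable. A preliminary static feedback preserves the class (2), so **$A$ is assumed Hurwitz from now on.**

For a Youla parameter $U\in\mathcal{RH}_0^{m\times n}$, define the stable system $G=[G_y\ G_v\ G_w]:(y,v,w)\mapsto(x,z)$ by
$$
r=A_hy+Ew,\quad u=Ur+v,\quad (sI-A)x=r+Bu,\quad z=Cx+C_hy+Du+Fw.\tag{5}
$$
Here $y$ stands for the delayed state and $v$ for the part of the control taken from memory. The maps from $y$ and from $v$ to $x$ are
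$$
M=XA_h,\qquad N=(sI-A)^{-1}B,\qquad\text{where } X=(sI-A)^{-1}(I+BU).\tag{6}
$$

Every resilient controller yields such a $U$. It is the transfer function from a disturbance on $\dot x$ to $u$ when the delayed terms of (3) are deleted. Solving (4) for $\chi_k$ shows that, when $f_k=0$,
$$
\operatorname{col}(x_k,z_k)=G(j\omega)\operatorname{col}(\theta_kx_{k-1},v_k,w_k),\tag{7}
$$
where $v_k$ is a linear function of $\chi_{k-1}$ alone. In particular, $v_k$ depends on neither $\theta_k$ nor $w_k$.

Conversely, every $U=C_U(sI-A_U)^{-1}B_U$ with $A_U$ Hurwitz is implemented by
$$
\dot\xi=A_U(\xi+B_Ux)-B_U(Ax+Bu),\qquad u=C_U(\xi+B_Ux)+v.\tag{8}
$$
Indeed, $x_U=\xi+B_Ux$ satisfies $\dot x_U=A_Ux_U+B_U(A_hZ_hx+Ew)$.

### 3.2. Preview and slow variation

The offset $\tau$ allows the delayed signal to be filtered noncausally.

**Lemma 3.2.** *Let $\phi$ be continuous, symmetric and zero at infinity, and let $\varepsilon>0$. For every large enough $\tau$ there is $\hat\phi\in\mathcal{RH}_0$ with $\sup_\omega\|\phi(\omega)-e^{j\omega\tau}\hat\phi(j\omega)\|<\varepsilon$.*

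*Proof.* Approximate $\phi$ uniformly by the Fourier transform of a real, continuous, compactly supported $\psi$. For large $\tau$, the function $\psi(\cdot-\tau)$ is supported in $t\ge0$. Approximate it in $\mathcal L_1(0,\infty)$ by a polynomial times $e^{-t}$. $\square$

The next estimate is uniform in the length of the delay.

**Lemma 3.3.** *Let $H_0,H_1,H_2,W$ be matrix functions continuous on $\mathbb R\cup\{\infty\}$, with $W(\infty)=0$. Suppose that*
$$\big\|\,[\,(e^{-j\omega\eta}H_1+e^{j\omega\tau}H_2)W\quad H_0\,](\omega)\,\big\|\le\kappa\qquad(\omega\in\mathbb R,\ |\eta|\le\delta).$$
*For each $\kappa'>\kappa$ there is $\mu>0$ such that the operator*
$$\mathcal T=[\,(H_1Z_h+H_2Z_{d-\tau})W\quad H_0\,]$$
*has norm at most $\kappa'$ for all $(h,d)\in\mathscr D(\delta,\mu,\tau+\delta)$.*

*Proof.* Take $\mu\le\frac12$, so that the delay operators are uniformly bounded. By uniform approximation, it is enough to treat smooth, compactly supported $W$ and $H_i-H_i(\infty)$. Below, $c_1$ denotes constants independent of $\mu,h,d,a,\ell$.

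Let $\psi$ be the convolution kernel of $W$, and put $\varphi(t)=t-d(t)$. For $\eta=h-d$ or $\eta\equiv-\tau$, a change of variables gives $Z_{d+\eta}W=\mathcal K_\eta Z_d$, where $\mathcal K_\eta$ has kernel
$$\psi\big(\varphi(t)-\varphi(t')-\eta(t)\big)\,\dot\varphi(t').$$
This kernel is bounded by $c_1(1+|t-t'|)^{-3}$. For any $a\in\mathbb R$, it differs from $\psi(t-t'-\eta(a))$ by at most $c_1\mu(1+|t-t'|+|t-a|)$. Both bounds survive convolution in $t$ with a Schwartz function.

Hence $\mathcal T=\mathcal B\operatorname{diag}(Z_d,I)$, where $\mathcal B$ is a constant matrix plus an integral operator obeying these bounds. Its frozen version at $a$ has norm at most $\kappa$ by hypothesis. If $\Pi_a$ denotes restriction to $[a,a+\ell]$, then
$$\|\Pi_a\mathcal B\Pi_a\|\le\kappa+c_1\mu\ell(1+\ell).$$

Since $\ell^{-1}\int\|\Pi_af\|^2da=\|f\|^2$, the Cauchy–Schwarz inequality gives the same bound for $\ell^{-1}\int\Pi_a\mathcal B\Pi_a\,da$. This average is $\mathcal B$ with its kernel multiplied by $(1-|t-t'|/\ell)_+$. By Schur's test it differs from $\mathcal B$ by at most $c_1/\ell$. Therefore
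$$\|\mathcal T\|\le(1-\mu)^{-1/2}\big(\kappa+c_1/\ell+c_1\mu\ell(1+\ell)\big).$$
Choose $\ell$ large and then $\mu$ small. $\square$

## 4. Exact Conditions for Resilient State-Feedback

### 4.1. Stabilization under constant delays

At frequency $\omega$, the error factor ranges over the arc $\Theta_\omega=\{e^{-j\omega\eta}:|\eta|\le\delta\}$. The logarithmic capacity of this arc is $c(\omega)=\sin\alpha_{\delta/2}(\omega)$ [19].

**Theorem 4.1.** *A $(\delta,0)$-resilient controller exists if and only if there is $U\in\mathcal{RH}_0^{m\times n}$ such that, for every $\omega\in\mathbb R$, the pair $(M(j\omega),N(j\omega))$ is Schur-stabilizable and*
$$\rho\big(M(j\omega)\big)\,\sin\alpha_{\delta/2}(\omega)<1.\tag{9}$$

The stabilizability requirement does not depend on $U$, because $M=(sI-A)^{-1}A_h+NUA_h$.

*Proof of necessity.* Take $U$ as in (7), fix $\omega$, and let
$$\Phi(\theta)=(j\omega I-\mathcal A)^{-1}(\theta\mathcal A_h+e^{j\omega\tau}\mathcal A_d).$$
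The input $f_0$ can produce any $\chi_0$, so Lemma 3.1 gives $\rho(\Phi(\theta))<1$ on $\Theta_\omega$. With $\theta=1$, (7) then shows that $(M,N)$ is Schur-stabilizable.

Inequality (9) is trivial if $c=0$. Otherwise put
$$\theta(\sigma)=\frac{\sigma+c}{\sigma(1+c\sigma)},$$
which reduces to $1/\sigma$ if $c=1$. For $c<1$ and $|\sigma|=1$, this number has modulus one and argument $-2\arg(1+c\sigma)$. In both cases it lies in $\Theta_\omega$.

The function $\sigma\Phi(\theta(\sigma))$ is holomorphic near the closed unit disc. At $\sigma=0$ its spectral radius is $c\rho(M)$. The spectral radius of a holomorphic matrix function is subharmonic [20], so the maximum principle gives (9).

*Proof of sufficiency.* The case $A_h=0$ is trivial, so let $n_h=\operatorname{rank}A_h\ge1$.

*Step 1: reduction to one input.* This is a parametrized form of Heymann's lemma [21]. Add $\tilde U=(U_1+sU_2)/(s+1)^2$ to $U$ and put $g(\omega)=g_1+j\omega g_2\in\mathbb C^m$, with $U_i,g_i$ real. The claim is that, for almost all these parameters, $(M,Ng)$ is Schur-stabilizable at every $\omega$.

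Failure means that $pM=\lambda p$ and $pNg=0$ for some $\omega$, some $|\lambda|\ge1$ and some row $p\ne0$. Then $p$ lies in the row space of $A_h$, and $pN\ne0$ by stabilizability. For fixed $(\omega,\lambda,p)$, these are $n_h+1$ independent complex affine conditions on $(\tilde U(j\omega),g(\omega))$.

For $\omega\ne0$, they define a set of real codimension $2n_h+2$ in the real parameters. The triples $(\omega,\lambda,p)$, with $p$ taken up to scale, have real dimension $2n_h+1$. The union of these sets is thus semialgebraic of positive codimension.

For $\omega=0$, the pairs $(\lambda,p)$ have complex dimension $n_h$. The bad values $(U_1,g_1)$ therefore lie in a proper complex algebraic set, whose real points have measure zero. This proves the claim.

Since $M(\infty)=0$, condition (9) holds with a uniform margin and survives a small $\tilde U$. Fix good parameters with $\tilde U$ small and $g_1\ne0$, and write $b=Ng$. By compactness there is $\kappa\in(0,1)$ such that, at every $\omega$, we have $c\rho(M)\le\kappa$ and all uncontrollable eigenvalues of $(M,b)$ have modulus less than $\kappa$.

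*Step 2: the target determinant.* For $\lambda\in\mathbb C$ let $c_\lambda=\min(1,\kappa/|\lambda|)$ and
$$
\Lambda_\lambda(\sigma,\zeta)=\frac{1+\sigma\lambda}{1+c_\lambda^2\sigma\lambda}-\zeta\lambda,\qquad \Lambda=\prod_{i=1}^n\Lambda_{\lambda_i(M(j\omega))}.
$$
The construction imitates Chebyshev acceleration [22]. The function $\Lambda$ is jointly continuous, holomorphic in $|\sigma|<1/\kappa$ and polynomial in $\zeta$. Also, $\Lambda_\lambda=1-\zeta\lambda$ whenever $\sigma=0$ or $|\lambda|\le\kappa$. Its key property is
$$\Lambda(\sigma,\theta\sigma)\ne0\qquad(|\sigma|\le1,\ \theta\in\Theta_\omega).\tag{10}$$

To prove (10), write $\theta=e^{2j\beta}$. Then $|\sin\beta|\le c\le c_\lambda$ for each eigenvalue $\lambda$. If $\Lambda_\lambda(\sigma,\theta\sigma)=0$, the number $t=je^{j\beta}c_\lambda\sigma\lambda$ satisfies
$$t^2-2\,\frac{\sin\beta}{c_\lambda}\,t+1=0.$$
Both roots of this equation have modulus one, whereas $|t|\le\kappa$.

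*Step 3: assignment.* We seek a scalar $a_0(\omega,\sigma)$ and a row $a(\omega,\sigma)$, both zero at $\sigma=0$, such that for all $\zeta$
$$
\det\begin{bmatrix}I-\zeta M&-b\\-a&1+a_0\end{bmatrix}=(1+a_0)\det(I-\zeta M)-a\operatorname{adj}(I-\zeta M)\,b=\Lambda(\sigma,\zeta).\tag{11}
$$

Given $\omega_0$, choose a circle about the origin of radius less than $\kappa$ that avoids the spectrum and encloses the uncontrollable eigenvalues. Near $\omega_0$, it splits $M$ continuously as $M_1\oplus M_2$. The outer part $M_1$, of size $n_1$, is invertible, and $(M_1,b_1)$ is controllable.

Take $a=(a_1,0)$. The factor $\det(I-\zeta M_2)$ then cancels from (11). The entries of $\operatorname{adj}(I-\zeta M_1)b_1$ are independent polynomials of degree less than $n_1$, and $\det(I-\zeta M_1)$ has degree exactly $n_1$. Together they form a basis of the polynomials of degree at most $n_1$.

So there is a unique solution $(a_0,a_1)$. It is continuous, holomorphic in $\sigma$, and zero at $\sigma=0$. For large $|\omega|$, the zero solution works. As (11) is affine in the unknowns, a partition of unity gives a global solution, compactly supported in $\omega$. Averaging with its conjugate reflection makes its Taylor coefficients in $\sigma$ symmetric.

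*Step 4: realization.* Write $[\,ga\quad -a_0gg^*/|g|^2\,]=\sum_{k\ge1}J_k(\omega)\sigma^k$, and consider
$$
x=\theta\sigma Mx+Nv,\qquad v=\sum_k\sigma^kJ_k\operatorname{col}(x,v).\tag{12}
$$
The second equation forces $v$ to be a multiple of $g$. By (10) and (11), the system (12) is therefore nonsingular for $|\sigma|\le1$ and $\theta\in\Theta_\omega$. Its matrix tends to $I$ as $|\omega|\to\infty$, so the inverse is uniformly bounded.

Hence (12) stays nonsingular if the series is truncated far enough and each $J_k$ is replaced by a close enough approximation $e^{jk\omega\tau}(1+j\omega)^{-k}\hat J_k(j\omega)$. Lemma 3.2 supplies $\hat J_k\in\mathcal{RH}_0$ with a common $\tau$. Use (8) together with
$$
\phi_0=\operatorname{col}(x,v),\qquad \dot\phi_k=-\phi_k+Z_{d-\tau}\phi_{k-1},\qquad v=\sum_k\hat J_k\phi_k .
$$
This controller has the form (2), and $\mathcal A$ is Hurwitz because it is a cascade of stable systems.

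Suppose $\chi=\sigma\Phi(\theta)\chi$ with $|\sigma|\le1$ and $\theta\in\Theta_\omega$. The perturbed system (12) gives $x=0$ and $v=0$. All filter states then vanish. Thus $\rho(\Phi)<1$.

These matrices $\Phi$ tend to zero as $|\omega|\to\infty$, so by compactness their powers decay uniformly and geometrically. For constant delays, the causal loop operator of (3) has symbol $e^{-j\omega d}\Phi(e^{-j\omega(h-d)})$. Its Neumann series converges uniformly in $(h,d)$, which gives $\Gamma$. $\square$

### 4.2. Stabilization and performance under slowly varying delays

Fix $U$, $\omega$ and $\gamma$, and write $\alpha=\alpha_\delta(\omega)$. For a Hermitian $P\succ0$, a gain $L\in\mathbb C^{m\times n}$ and $|\theta|=1$, consider the inequality
$$
x^*Px+|z|^2<y^*Py+\gamma^2|w|^2\quad\text{for all }(y,w)\ne0,\qquad \begin{bmatrix}x\\z\end{bmatrix}=G(j\omega)\begin{bmatrix}\theta y\\Ly\\w\end{bmatrix}.\tag{13}
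$$
With $S=P^{-1}$ and $Y=LS$, a Schur complement turns it into the LMI
$$
\begin{bmatrix}\operatorname{diag}(S,\gamma^2I)&\star\\ [\,\theta G_yS+G_vY\quad G_w\,]&\operatorname{diag}(S,I)\end{bmatrix}\succ0.\tag{14}
$$

Call $P$ *admissible* if the form $x^*Px+|z|^2-\gamma^2|w|^2$, with $(x,z)=G(j\omega)(y,v,w)$, is strictly concave in $w$. Its maximum over $w$ is then a nonnegative Hermitian form
$$q(y,v)=y^*Q_{11}y+2\operatorname{Re}(y^*Q_{12}v)+v^*Q_{22}v.$$

The next lemma shows that the worst error on the arc is no more harmful than a fair coin toss between two points of the arc.

**Lemma 4.1.** *For $P\succ0$, the following are equivalent.*

*(a) Some $L$ satisfies (13) for all $\theta\in\Theta_\omega$.*

*(b) Some $L$ satisfies (13) for $\theta=e^{j\alpha}$ and $\theta=e^{-j\alpha}$.*

*(c) $P$ is admissible and $Q_{11}-\cos^2\!\alpha\;Q_{12}Q_{22}^+Q_{12}^*\prec P$.*

*Proof.* Since $e^{\pm j\alpha}\in\Theta_\omega$, (a) implies (b). Put $H=Q_{12}Q_{22}^+Q_{12}^*\succeq0$. Completing the square gives
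$$
\min_v\ \tfrac12\sum_\pm q(e^{\pm j\alpha}y,v)=y^*(Q_{11}-\cos^2\!\alpha\,H)y.\tag{15}
$$
Under (b), taking $y=0$ gives admissibility, and (15) gives the rest of (c).

Under (c), take $L=-\cos\alpha\,Q_{22}^+Q_{12}^*$. Then
$$q(\theta y,Ly)=y^*\big(Q_{11}-(2\cos\alpha\operatorname{Re}\theta-\cos^2\!\alpha)H\big)y.$$
Either $\cos\alpha=0$, or $\operatorname{Re}\theta\ge\cos\alpha$ on $\Theta_\omega$. In both cases this quantity is at most (15), which proves (a). $\square$

The main result can now be stated.

**Theorem 4.2.** *Let $\delta\ge0$ and $\gamma>0$. The following are equivalent.*

1. *For some $\mu>0$, there is a $(\delta,\mu)$-resilient controller (2) of level $\gamma$.*
2. *$\|F\|<\gamma$, and there is $U\in\mathcal{RH}_0^{m\times n}$ such that, for each $\omega\in\mathbb R$, the two LMIs (14) with $\theta=e^{\pm j\alpha_\delta(\omega)}$ have a common solution $(S,Y)$.*

*In that case the controller can be taken to be (8) with $v=\hat LZ_{d-\tau}x$ for some $\hat L\in\mathcal{RH}_0^{m\times n}$.*

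*Proof.* See Appendix A. $\square$

For stabilization alone, set $E=0$ and $z=0$. By Lemma 4.1, the requirement at each frequency is then that some $P\succ0$ satisfy
$$
M^*PM-\cos^2\!\alpha_\delta(\omega)\;M^*PN(N^*PN)^+N^*PM\prec P.\tag{16}
$$
This is the inequality for mean-square stabilization of $(M,N)$ over a channel that erases the input with probability $\sin^2\alpha_\delta(\omega)$ [14–16].

**Remark 4.1.** The interpolation between exact memory and no memory observed in [1] takes place frequency by frequency. For $\delta=0$ nothing is erased. For $|\omega|\delta\ge\pi/2$ everything is erased, and the gain $L$ of Lemma 4.1 is zero.

**Remark 4.2.** Condition (13) is convex in $(S,Y)$ for fixed $U$, and in $(U,L)$ for fixed $P$. Joint convexity is not claimed. The necessity part also applies to any class of delays that contains $\mathscr D(\delta,\mu,d_0)$ for some $\mu>0$ and some $d_0$.

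The two theorems can now be compared.

**Proposition 4.1.**

*(i) For every plant, $\delta_{\rm v}\le\delta_{\rm c}/2$.*

*(ii) If $\operatorname{rank}A_h=1$, then $\delta_{\rm v}=\delta_{\rm c}/2$.*

*(iii) If $m=1$, then (16) is solvable at $\omega$ if and only if $(M,N)$ is Schur-stabilizable and either $\rho(M)<1$ or*
$$\mathcal M\big(M(j\omega)\big)\sin\alpha_\delta(\omega)<1.\tag{17}$$

*Proof.* (i) We have $0\preceq PN(N^*PN)^+N^*P\preceq P$. So (16) remains true with $\cos\alpha$ replaced by $1$, which gives stabilizability. It also implies $\sin^2\!\alpha\,M^*PM\prec P$, hence $\rho(M)\sin\alpha_\delta<1$. This is (9) for the error bound $2\delta$.

(ii) Assume the conditions of Theorem 4.1 for $2\delta$. Write $A_h=b_hc_h$ with $c_h$ a row. Then $c_hM=\lambda c_h$ with $|\lambda|=\rho(M)$.

If $c_hN=0$, stabilizability gives $|\lambda|<1$, and we take $L=0$. Otherwise take $L=lc_h$ with $c_hNl=-\lambda\cos\alpha$. In both cases $e^{\pm j\alpha}M+NL=m_\pm c_h$, where $|c_hm_\pm|$ equals $|\lambda|$ or $|\lambda|\sin\alpha$ respectively, and is less than one. Thus $P=c_h^*c_h+\varepsilon I$ satisfies Lemma 4.1(b) for small $\varepsilon$.

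(iii) This threshold is known for real data [15–17]. A proof for complex data follows. The case $\rho(M)<1$ is immediate. Otherwise let $M_1$ be the restriction of $M$ to its spectral subspace for $|\lambda|\ge1$, so that $|\det M_1|=\mathcal M(M)$.

Suppose (16) holds, and use coordinates in which $P=I$. On that subspace it reads $M_1^*(I-\cos^2\!\alpha\,pp^*)M_1\prec I$ for a column $p$ with $|p|\le1$. Taking determinants gives (17).

Conversely, split $M=M_1\oplus M_2$. The pair $(M_1,N_1)$ is controllable. Put $\tilde M=M_1/\kappa$, with $\kappa<1$ so close to one that $|\det\tilde M|\sin\alpha<1$. The matrix
$$\Sigma=\sum_{i\ge1}\tilde M^{-i}N_1N_1^*(\tilde M^*)^{-i}\succ0$$
satisfies $\tilde M\Sigma\tilde M^*=\Sigma+N_1N_1^*$. For $P_1=\Sigma^{-1}$, this gives $|\det\tilde M|^2=1+N_1^*P_1N_1$ and
$$P_1=\tilde M^*\Big(P_1-\big(1-|\det\tilde M|^{-2}\big)\frac{P_1N_1N_1^*P_1}{N_1^*P_1N_1}\Big)\tilde M .$$
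Since $1-|\det\tilde M|^{-2}<\cos^2\alpha$ and $\kappa<1$, the matrix $P_1$ solves (16) for $(M_1,N_1)$.

Let $L_1$ be the corresponding gain from Lemma 4.1, and choose $P_2\succ0$ with $M_2^*P_2M_2\prec P_2$. With $L=[L_1\ \ 0]$ the matrices $e^{\pm j\alpha}M+NL$ are block triangular. So $P=\operatorname{diag}(P_1,\varepsilon P_2)$ satisfies Lemma 4.1(b) for small $\varepsilon$. $\square$

For a single input, drift thus has two effects. It doubles the effective error, and it replaces the largest unstable eigenvalue of $M$ by the product of all of them. For $\operatorname{rank}A_h=1$, we have $\rho(M)=|\operatorname{tr}M|$, so testing either radius is a convex weighted $\mathcal H_\infty$ problem in $U$.

## 5. Examples

The matrices $X$ in (6) are exactly those $X\in\mathcal{RH}_0$ for which $(sI-A)X-I\in B\,\mathcal{RH}_0$. This description and the range of $N(j\omega)$ are unchanged by static feedback. The examples can therefore be treated without first making $A$ Hurwitz.

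The following standard fact is used. Let $\phi$ be even, continuous, positive for $\omega\ne0$ and constant for large $|\omega|$, with $\log\phi$ locally integrable. Let $b>0$ and $l\ge1$. There is a scalar $T\in\mathcal{RH}_0$ of relative degree at least $l$, with $T(1)=b$ and $\phi(\omega)|T(j\omega)|<1$ for all $\omega$, if and only if
$$\log b+\frac1\pi\int_{\mathbb R}\frac{\log\phi(\omega)}{1+\omega^2}\,d\omega<0.\tag{18}$$

Necessity is Poisson's inequality. For sufficiency, approximate $(\phi+\varepsilon)^{-2}$ uniformly by a positive even rational function. Take its outer spectral factor, for which Poisson's inequality is an equality. Multiply by $(1+\varepsilon's)^{-l}$ with $\varepsilon'$ small, and scale down to the value $b$ at $s=1$.

### 5.1. Example 1: Exact radii for a chain of echoes

For $\beta>1$ and $\nu\ge1$, consider
$$
\dot x_0=x_0+x_1-\beta Z_hx_\nu,\qquad \dot x_1=u,\qquad \dot x_i=-x_i+2\beta Z_hx_{i-1}\quad(2\le i\le\nu).\tag{19}
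$$
Define
$$J(\delta)=-\frac1\pi\int_{\mathbb R}\frac{\log\sin\alpha_\delta(\omega)}{1+\omega^2}\,d\omega=\frac2\pi\int_0^{\pi/2}\arctan(t/\delta)\cot t\,dt .$$
This function decreases from $\infty$ to $0$, and $J(\delta)=\log(1/\delta)+o(1)$ as $\delta\to0$. The optimal radii are
$$\delta_{\rm c}=2J^{-1}(\log\beta),\qquad \delta_{\rm v}=J^{-1}(\nu\log\beta).\tag{20}$$

To see this, note first that $[\,j\omega I-A-\zeta A_h\ \ B\,]$ has a maximal minor equal to $\pm(j\omega-1)(j\omega+1)^{\nu-1}$ for every $\zeta$. Hence $(M,N)$ is always Schur-stabilizable.

Column $0$ of $M$ vanishes. Let $M'$ be the block with indices $1,\dots,\nu$. The plant equations at $s=1$ force $M'(1)$ to be $\beta$ times a cyclic permutation, so $|\det M'(1)|=\beta^\nu$. Theorem 4.1 and Proposition 4.1(iii) require, respectively,
$$|\det M'|\,\sin^\nu\alpha_{\delta/2}<1\qquad\text{and}\qquad|\det M'|\,\sin\alpha_\delta<1.\tag{21}$$
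By (18), the values in (20) are upper bounds.

Conversely, let $T\in\mathcal{RH}_0$ have relative degree at least two and $T(1)=\beta$. Then $X$ can be chosen so that $x=My$ reads
$$x_1=Ty_\nu,\qquad x_0=\frac{T-\beta}{s-1}\,y_\nu,\qquad x_i=\frac{2\beta}{s+1}\,y_{i-1}\quad(i\ge2).$$
All eigenvalues of $M'$ now have the same modulus, so each inequality in (21) is also sufficient. Up to sign, $\det M'=T\,(2\beta/(s+1))^{\nu-1}$. This is an arbitrary element of $\mathcal{RH}_0$ with relative degree at least $\nu+1$ and value $\beta^\nu$ at $s=1$. So (18) gives (20).

For $\beta=2$, quadrature gives $\delta_{\rm c}\approx1.73$ for every $\nu$. The radius $\delta_{\rm v}$ is about $0.86$ for $\nu=1$ and is asymptotic to $2^{-\nu}$ as $\nu\to\infty$. A design study that assumes constant delays can thus overestimate the tolerable error by an exponential factor.

### 5.2. Example 2: An exact trade-off curve

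Take $\nu=1$, any $\beta>0$, and
$$\dot x_0=x_0+x_1-\beta(Z_hx_1+w),\qquad\dot x_1=u,\qquad z=x_1 .$$
In (13) we have $z=x_1=T(\theta y_1+w)+N_1Ly$, with $T$ as above and $N_1(j\omega)\ne0$.

Let $p$ be the minimum of $y^*Py$ subject to $y_1=1$, and restrict (13) to multiples of the minimizer. This gives
$$(p+1)\big(|a_\pm|^2/p+|T|^2/\gamma^2\big)<1,\qquad a_\pm=Te^{\pm j\alpha}+l,$$
for some $l\in\mathbb C$. Conversely, these scalar inequalities give (13) with $P=\operatorname{diag}(\varepsilon,p)$ and $N_1L=[0\ \ l]$, for small $\varepsilon$.

The least value of $\max_\pm|a_\pm|$ is $|T|\sin\alpha$. Optimizing over $p$ leaves the condition $|T|(\sin\alpha+1/\gamma)<1$. By (18), level $\gamma$ is achievable under sufficiently slow drift if and only if
$$\log\beta+\frac1\pi\int_{\mathbb R}\frac{\log\big(\sin\alpha_\delta(\omega)+1/\gamma\big)}{1+\omega^2}\,d\omega<0 .$$

The infimal level is $\beta$ at $\delta=0$. If $\beta<1$, it increases to $\beta/(1-\beta)$ as $\delta\to\infty$. If $\beta>1$, it tends to infinity as $\delta\uparrow J^{-1}(\log\beta)$. For this plant, the formula is the exact counterpart of the curve that [1] estimates by LMIs.

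## 6. Conclusion

For LTI plants and controllers of the form (2) that must serve all long delays, memory-resilient control has an exact description. A constant error acts through the capacity of an arc. A slowly drifting error acts like packet loss, and the same two-point argument gives the optimal $\mathcal L_2$ gain. Drift always costs at least half of the resilience radius.

The admissible rate $\mu$ and the controller order have not been estimated. The theorems do not cover a fixed upper bound on the delay, LPV or uncertain plants, or nonlinear and delay-scheduled controllers.

## Appendix A. Proof of Theorem 4.2

### A.1. Necessity

Take $U$ as in (7). Lemma 3.1 with $\bar k=0$ and $\omega\to\infty$ gives $\|F\|\le\gamma_0<\gamma$.

Fix $\omega$ and $\gamma_1\in(\gamma_0,\gamma)$. In (4), use $f_0$ to produce an arbitrary $\chi_0$, with $w_0=0$ and $f_k=0$ for $k\ge1$. By Lemma 3.1 and superposition,
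$$\|(\chi_k)\|_{\ell_2}\le c_1\big(|\chi_0|+\|(w_k)\|_{\ell_2}\big),\qquad \|(z_k)\|_{\ell_2}\le c_1|\chi_0|+\gamma_0\|(w_k)\|_{\ell_2}.$$
Hence there are $\varepsilon,c_2>0$ such that
$$\sum_{k=1}^{\bar k}\big(\varepsilon|x_{k-1}|^2+|z_k|^2-\gamma_1^2|w_k|^2\big)\le c_2|\chi_0|^2\tag{22}$$
for all $\bar k$, all $(w_k)$ and all sequences $\theta_k\in\{e^{j\alpha},e^{-j\alpha}\}$.

Let $(\chi_\pm,z_\pm)$ be the result of one step of (4) from $\chi=\operatorname{col}(y,\xi)$, with $\theta=e^{\pm j\alpha}$ and disturbance $w_\pm$. Define $V_0=0$ and
$$V_{i+1}(\chi)=\varepsilon|y|^2+\tfrac12\sum_\pm\sup_{w_\pm}\big(|z_\pm|^2-\gamma_1^2|w_\pm|^2+V_i(\chi_\pm)\big).$$
Then $V_i$ is the supremum of the average of the sum in (22) over the $2^i$ sign sequences, where $w_k$ may depend on the first $k$ signs. So $V_i\le c_2|\chi|^2$.

By induction, the $V_i$ are nonnegative Hermitian forms and $V_i\le V_{i+1}$. Their limit $V$ satisfies, for all $w_\pm$,
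$$V(\chi)\ge\varepsilon|y|^2+\tfrac12\sum_\pm\big(|z_\pm|^2-\gamma_1^2|w_\pm|^2+V(\chi_\pm)\big).$$

Define $P\succeq\varepsilon I$ by $y^*Py=\min_\xi V(y,\xi)$. Given $y$, choose a minimizing $\xi$. By (7), the memory input $v$ produced by $\chi$ is the same for both signs and for all $w_\pm$. Since $V(\chi_\pm)\ge x_\pm^*Px_\pm$,
$$y^*Py\ge\varepsilon|y|^2+\tfrac12\sum_\pm\big(x_\pm^*Px_\pm+|z_\pm|^2-\gamma_1^2|w_\pm|^2\big),$$
where $(x_\pm,z_\pm)=G(j\omega)(e^{\pm j\alpha}y,v,w_\pm)$.

Taking $\chi=0$ shows that $P$ is admissible, because $\gamma>\gamma_1$. For general $y$, replace $\gamma_1$ by $\gamma$, maximize over $w_\pm$ and use (15). This yields Lemma 4.1(c), hence (b), which is statement 2.

### A.2. Sufficiency

*Step 1: regular solutions.* By Lemma 4.1, each $\omega$ has a pair $(S,Y)$ that satisfies (14) for all $\theta=e^{-j\omega\eta}$ with $|\eta|\le\delta$. The same pair works at nearby frequencies.

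As $|\omega|\to\infty$, the $x$-rows of $G$ tend to zero and its $z$-rows tend to $[C_h\ D\ F]$. Since $\|F\|<\gamma$, the pair $(\varepsilon I,0)$ with $\varepsilon$ small works for all large $|\omega|$ and all $|\theta|=1$, with a uniform margin.

The inequality (14) is convex in $(S,Y)$. A partition of unity, followed by averaging with the conjugate reflection, therefore gives continuous symmetric solutions $S(\omega),Y(\omega)$. They equal $(\varepsilon I,0)$ outside a compact set. Put $L=YS^{-1}$. By (13) and compactness,
$$\sup_{\omega,\ |\eta|\le\delta}\Big\|\operatorname{diag}(W^{-1},I)\,\big[\,(e^{-j\omega\eta}G_y+G_vL)W\quad G_w/\gamma\,\big]\Big\|<1\tag{23}$$
holds with $W=S^{1/2}$.

*Step 2: the controller.* Replace $W$ by $S^{1/2}/(1+j\varepsilon'\omega)$. On the right, this multiplies a block column by a scalar of modulus at most one. On the left, it changes the matrix by $O(\varepsilon')$ uniformly, because the $x$-rows of $G$ are strictly proper. So (23) persists for small $\varepsilon'>0$.

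By Lemma 3.2, (23) also persists when $L$ is replaced by a close approximation $e^{j\omega\tau}\hat L(j\omega)$ with $\hat L\in\mathcal{RH}_0$. Use the controller (8) with $v=\hat LZ_{d-\tau}x$. It has the form (2), and $\mathcal A$ is Hurwitz.

The functions
$$[\,H_1\ \ H_2\ \ H_0\,]=\operatorname{diag}(W^{-1},I)\,[\,G_y\ \ G_v\hat L\ \ G_w/\gamma\,]$$
are continuous on $\mathbb R\cup\{\infty\}$, and $W(\infty)=0$. Lemma 3.3 gives $\mu>0$ and $\kappa'<1$ such that $\|\mathcal T\|\le\kappa'$ on $\mathscr D(\delta,\mu,\tau+\delta)$.

*Step 3: stability.* Let $\mathcal J$ consist of the $x$-rows of $H_1Z_h+H_2Z_{d-\tau}$. It is uniformly bounded, and $\|\mathcal JW\|\le\kappa'$. The closed loop reads
$$x=W\mathcal Jx+x_{\rm in},$$
where $x_{\rm in}$ is the output of a fixed stable system driven by $(f,w)$. The operator $W\mathcal J$ consists of the $x$-rows of $G_yZ_h+G_v\hat LZ_{d-\tau}$, so it is causal.

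Since $(W\mathcal J)^{k+1}=W(\mathcal JW)^k\mathcal J$, the Neumann series converges uniformly in $(h,d)$ to a causal inverse of $I-W\mathcal J$. By uniqueness of solutions of (3), it yields the state $x$, with a uniform bound. The controller states are outputs of fixed stable systems driven by $x$, its delayed copies, $f$ and $w$. Hence the controller is $(\delta,\mu)$-resilient.

*Step 4: performance.* For $f=0$, the loop equation shows that $x=W\tilde x$ with $\tilde x\in\mathcal L_2$, and that $(\tilde x,z)=\mathcal T(\tilde x,\gamma w)$. Therefore
$$\|\tilde x\|^2+\|z\|^2\le\kappa'^2\big(\|\tilde x\|^2+\gamma^2\|w\|^2\big).$$
This gives $\|z\|\le\kappa'\gamma\|w\|$. $\square$
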